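# Majorization Characterizes Shannon Ordering of Square Symmetric Channels up to a Logarithmic Factor, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely majorization describes Shannon's inclusion ordering of $n\times n$ symmetric, and in particular circulant, discrete memoryless channels (DMCs). For circulant DMCs, Zhang and Tepedelenlioğlu gave majorization of the noise distributions as a necessary condition and circular convolution as a sufficient one. We show that majorization becomes sufficient once the better noise distribution is contracted toward uniform by a factor of order $\log n$. Our main result is a matching lower bound. For every $n$ there are two circulant DMCs with the same entries, neither of which includes the other unless the latter is contracted by a factor of order $\log n$. The same order of loss holds, and is optimal, with $n$ replaced by the peak-to-average ratio of the noise's deviation from uniform. If only doubly stochastic processing, such as convolution or permutation, is allowed, the worst-case loss is at least of order $\sqrt n$. All results concern exact inclusion with one channel use.

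## I. Introduction

Shannon [1] ordered DMCs by asking whether one can be reproduced from the other by an encoder and a decoder that share randomness. This ordering, called channel inclusion, has been described in terms of deficiencies [2] and games [3]. It has also been studied as a simulation problem [4] and extended to continuous models [5]. The general descriptions quantify over all encoders and decoders, so simple conditions on the entries of the two channels are valuable.

Zhang and Tepedelenlioğlu [6, Theorem 4] supplied such conditions for circulant DMCs, that is, for additive noise modulo $n$. If the channel with noise distribution $\mathbf v_1$ includes the one with noise distribution $\mathbf v_2$, then $\mathbf v_1$ majorizes $\mathbf v_2$. Conversely, inclusion holds if $\mathbf v_2$ is the convolution of $\mathbf v_1$ with a probability vector. The second condition describes output degradation exactly, as discussed by Makur and Polyanskiy [7], so it makes no use of the encoder. This leaves open how nearly sufficient majorization is.

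We answer this question up to an absolute constant. Majorization is sufficient after the deviation from uniform noise is reduced by a factor of at most $2(1+\ln n)$. We then construct circulant DMCs for which a factor of order $\log n$ is necessary. The two DMCs have the same entries, so the lower bound applies to every condition that depends only on sorted entries.

The closest other work compares shared randomness with non-signaling assistance. When one of the two channels is noiseless, their optimal success probabilities agree up to a constant factor [8], [9]. For two noisy channels, Oufkir and Berta [10] characterize non-signaling conversion of additive channels, and separate the two resources in a second-order rate. Our construction separates them by an unbounded factor in the contraction needed for exact conversion. To our knowledge, neither of the logarithmic bounds was known.

Section II fixes the notation. Section III gives the majorization conditions, and Section IV shows that they have the optimal order. Section V treats doubly stochastic processing, and Section VI concludes. Proofs are in the appendices.

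## II. Notations and Preliminaries

A DMC is identified with its row-stochastic matrix, and $n\ge2$ throughout. We write $\mathbf u$ for the uniform probability vector, and $U=U_n$ for the $n\times n$ matrix with all entries $1/n$. On a finite set, $\mathbb E$ and $\mathbb P$ refer to the uniform distribution. For a function $f$ on $\mathbb Z_N$ we put $\hat f(k)=\mathbb E_z f(z)e^{-2\pi ikz/N}$. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

**Definition 1.** $K_1$ *includes* $K_2$, written $K_2\subseteq K_1$, if
$$K_2=\sum_\alpha g_\alpha R_\alpha K_1T_\alpha \tag{1}$$
for a probability vector $(g_\alpha)$ and stochastic matrices $R_\alpha,T_\alpha$.

Inclusion is transitive. The DMCs of a given size included in $K_1$ form the convex hull of those obtained with deterministic encoders and decoders [1].

**Definition 2.** For probability vectors of equal length, $\mathbf v\prec\mathbf w$ means that, for every $k$, the $k$ largest entries of $\mathbf v$ sum to at most the $k$ largest entries of $\mathbf w$.

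Equivalently, $\mathbf v$ is a convex combination of permutations of $\mathbf w$ [11].

**Definition 3.** A DMC is *symmetric* if all its rows have the same multiset of entries, and so do all its columns. The *circulant* DMC $\operatorname{circ}(\mathbf v)$ has entries $v(y-x)$ for $x,y\in\mathbb Z_n$.

In a square symmetric DMC, the positions holding a given value form a regular bipartite graph, which splits into perfect matchings. Hence the $n\times n$ symmetric DMCs whose rows are permutations of $\mathbf v$ are exactly the matrices $[v(L(x,y))]$ with $L$ a Latin square.

**Definition 4.** For $0\le\lambda\le1$, the *contractions* of $\mathbf v$ and $K$ are
$$\mathbf v^{[\lambda]}=\lambda\mathbf v+(1-\lambda)\mathbf u,\qquad K^{[\lambda]}=\lambda K+(1-\lambda)U .$$
The *peak-to-average ratio* of $\mathbf v\ne\mathbf u$ is
$$\rho(\mathbf v)=\frac{\max_z|nv(z)-1|}{\mathbb E_z|nv(z)-1|}.$$

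Thus $K^{[\lambda]}$ keeps the output of $K$ with probability $\lambda$ and otherwise replaces it by a uniform symbol. We always have $1\le\rho(\mathbf v)\le n/2$.

## III. Majorization Conditions for Channel Inclusion

Let $\eta_n=1+\frac12+\dots+\frac1{n-1}$, so that $\eta_n\le1+\ln n$.

**Theorem 1.** Let $K_1$ and $K_2$ be $n\times n$ symmetric DMCs with first rows $\mathbf v_1$ and $\mathbf v_2$.

(a) If $K_2\subseteq K_1$, then $\mathbf v_2\prec\mathbf v_1$.

(b) If $\mathbf v_2\prec\mathbf v_1^{[\lambda]}$ with $\lambda=1/(2\eta_n)$, then $K_2\subseteq K_1$.

(c) If $\mathbf v_1\neq\mathbf u$, then (b) also holds with $\lambda=1/\big(32\log_2(4\rho(\mathbf v_1))\big)$.

*Proof:* See Appendix A.

The conditions can be checked by sorting, and the one in (c) has no explicit dependence on the alphabet size. The scheme behind (b) and (c) joins a random channel code to a random simulation codebook, as in the usual coding and reverse coding arguments [8], [9], [12]. The additional step is to randomize the codebook size so that all the majorization inequalities hold at once.

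Part (a) is stated for circulant DMCs in [6], and is of the same type as the converse in [10, Proposition 3.1]. We prove it directly because [6] deduces it from a claim that does not hold. Theorem 3 of [6] asserts that inclusion between doubly stochastic DMCs implies majorization of their entries. Consider, however, the block diagonal matrices
$$K_1=\operatorname{diag}(U_2,U_2),\qquad K_2=\operatorname{diag}(1,U_3).$$
The first carries a noiseless bit, which suffices to simulate the second. Yet the largest entry of $K_2$ is $1$, while that of $K_1$ is $1/2$.

## IV. Limits of Majorization-Based Conditions

Our main result shows that both logarithms in Theorem 1 are necessary, even for circulant DMCs.

**Theorem 2.** There is an absolute constant $C$ with the following property. For every $n\ge2$ and $2\le\rho_0\le n$, there are nonuniform probability vectors $\mathbf v_1,\mathbf v_2$ on $\mathbb Z_n$ that are permutations of each other, have $\rho(\mathbf v_1)\le\rho_0$, and are such that $K_i=\operatorname{circ}(\mathbf v_i)$ satisfy
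$$K_2^{[\lambda]}\not\subseteq K_1\quad\text{and}\quad K_1^{[\lambda]}\not\subseteq K_2\qquad\text{whenever }\ \frac{C}{\ln\rho_0}<\lambda\le1 .$$

*Proof:* See Appendix B.

**Corollary 1.** Let $\lambda_n$ be the supremum of those $\lambda\in[0,1]$ for which $\mathbf v_2\prec\mathbf v_1^{[\lambda]}$ implies $\operatorname{circ}(\mathbf v_2)\subseteq\operatorname{circ}(\mathbf v_1)$ for all probability vectors on $\mathbb Z_n$. Then
$$\frac1{2(1+\ln n)}\le\lambda_n\le\frac C{\ln n}.$$
The same bounds hold for the class of all $n\times n$ symmetric DMCs.

*Proof:* Use Theorem 1(b), and Theorem 2 with $\rho_0=n$. In the latter, $\mathbf v_2^{[\lambda]}$ is a permutation of $\mathbf v_1^{[\lambda]}$. ∎

We make three remarks on Theorem 2, taking $\rho_0=n$.

First, a sufficient condition that sees only sorted entries cannot distinguish $(K_1,K_2^{[\lambda]})$ from $(K_1,K_1^{[\lambda]})$. For $\lambda>C/\ln n$ it must therefore fail to certify even the trivial inclusion $K_1^{[\lambda]}\subseteq K_1$. Comparing capacities, dispersions or Rényi entropies of the noise cannot repair this.

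Second, $K_1$ and $K_2$ simulate each other exactly with non-signaling assistance. Suppose that $v_2(\pi(z))=v_1(z)$. On inputs $x$ and $y$, let a box give the encoder a uniform symbol $a$, and give the decoder $x+\pi(y-a)$. Both marginals are uniform, and transmitting $a$ over $K_1$ produces $K_2$.

Third, the logarithm counts scales. The sorted noise density in the construction behaves like $t^{-1/2}$ on $(0,1]$, truncated at a small power of $n$. Each dyadic range of $t$ contributes a constant to its variance. We show that, for suitable arrangements of the entries, any encoder and decoder recover only a bounded total over all these ranges.

## V. Channel Inclusion through Doubly Stochastic Processing

A natural way to strengthen the convolution condition is to allow arbitrary permutations of inputs and outputs. Section IV of [6] counts only these $(n!)^2$ pairs when the DMCs are doubly stochastic. The next theorem shows that this restriction can cost a factor of order $\sqrt n$, even where unrestricted processing loses only a constant.

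**Theorem 3.** For every $n\ge3$ there are circulant DMCs $K_i=\operatorname{circ}(\mathbf v_i)$ with $\mathbf v_2\prec\mathbf v_1$ and the following properties.

(a) $K_2^{[1/96]}\subseteq K_1$.

(b) If $K_2^{[\lambda]}$ equals the right side of (1) with all $R_\alpha,T_\alpha$ doubly stochastic, then $\lambda\le24/\sqrt n$.

*Proof:* See Appendix C.

For large $n$, Theorem 1 therefore certifies inclusions that no mixture of convolutions and relabelings can realize.

## VI. Conclusions

For $n\times n$ symmetric or circulant DMCs, the worst-case contraction factor separating majorization from inclusion has order exactly $\log n$. The necessary condition of [6] thus has a converse up to this factor, and no condition on sorted entries improves the order. The construction is probabilistic, and its constant $C$ is large and has not been optimized. We have not determined whether $\lambda_n\ln n$ converges.

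## Appendix A: Proof of Theorem 1

Write $K_i(x,y)=v_i(L_i(x,y))$, where $\mathbf v_i$ is now sorted in decreasing order and $L_i$ is a Latin square with symbols $1,\dots,n$.

*Part (a).* Fix $\ell$, and let $B(x,b)=\mathbf 1\{L_2(x,b)\le\ell\}$ and $\tau=v_1(\ell)$. Each column of $B$ has $\ell$ ones. For a deterministic encoder $e$ and decoder $d$,
$$\sum_{x,y}K_1(e(x),y)B(x,d(y))\le\sum_{x,y}\Big[\tau B(x,d(y))+\big(K_1(e(x),y)-\tau\big)_+\Big]=n\sum_{k\le\ell}v_1(k).$$
Averaging over a representation (1) turns the left side into $n\sum_{k\le\ell}v_2(k)$. This proves (a).

*Preparation for (b) and (c).* Call a probability vector $\mathbf w$ *attainable* if $[w(L(x,y))]\subseteq K_1$ for every Latin square $L$. The attainable vectors form a convex, permutation-invariant set. Every vector majorized by an attainable vector is therefore attainable.

Let $s,t$ range over $\{1/n,\dots,(n-1)/n\}$, and write $\bar t=1-t$. Define
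$$c_t(k)=\mathbf 1\{k\le tn\}-t,\qquad f=n\mathbf v_1-1,\qquad F(t)=\mathbb E[fc_t]=\sum_{k\le tn}v_1(k)-t .$$
Then $\mathbb E[c_sc_t]=s\bar t$ for $s\le t$. Since $f$ is nonincreasing with mean zero, it is a nonnegative combination of the $c_s$. It suffices to find an attainable $\mathbf w$ with
$$\langle\mathbf w,c_t\rangle:=\sum_kw(k)c_t(k)\ge\lambda F(t)\quad\text{for all }t, \tag{2}$$
because (2) implies $\mathbf v_1^{[\lambda]}\prec\mathbf w$.

For $2\le M\le n$, let $S$ be a uniformly random $M$-subset of $\{1,\dots,n\}$, and put
$$A_M^+(g)=\mathbb E\,g(\min S),\qquad A_M^-(g)=-\mathbb E\,g(\max S).$$
A set of density $t$ contains $S$ with probability at most $t^M$. Hence
$$A_M^+(c_t)\ge\bar t-\bar t^M,\quad A_M^-(c_t)\ge t-t^M,\quad A_n^+(c_t)=\bar t,\quad A_n^-(c_t)=t. \tag{3}$$
In particular, $A_M^\pm(c_t)$ and $A_M^\pm(f)$ are nonnegative.

**Lemma 1.** For each $M$ and each sign there is an attainable $\mathbf w_M^\pm$ such that, for all $c$ of mean zero,
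$$\langle\mathbf w_M^\pm,c\rangle=\frac{A_M^\pm(f)A_M^\pm(c)}{M-1}.$$

*Proof:* Fix $L$. The parties share two independent, uniformly random lists $(a_1,\dots,a_M)$ and $(b_1,\dots,b_M)$, each consisting of distinct symbols. Given $x$, the encoder finds the index $J$ minimizing $L(x,b_j)$ and sends $a_J$. Given $y$, the decoder finds the index $\hat J$ minimizing $L_1(a_j,y)$ and outputs $b_{\hat J}$.

Condition on the second list. By exchangeability of the first list,
$$\Pr(\hat J=J)=\frac1M\sum_y\mathbb E\,v_1\big(\min_jL_1(a_j,y)\big)=\frac{1+A_M^+(f)}M,$$
and all wrong indices are equally likely. Thus
$$\Pr(\hat J=j)=\theta\,\mathbf 1\{j=J\}+\frac{1-\theta}M,\qquad\theta=\frac{A_M^+(f)}{M-1}.$$
Averaging over the second list gives the channel $[w(L(x,b))]$ with $\mathbf w=\theta\boldsymbol\mu+(1-\theta)\mathbf u$, where $\boldsymbol\mu$ is the law of $\min S$. This proves the claim for the plus sign. Replacing both minimizations by maximizations gives $\theta=-A_M^-(f)/(M-1)$ and proves the other case. ∎

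*Part (b).* Put $\gamma_M=1/M$ for $2\le M<n$ and $\gamma_n=1$. These weights sum to $\eta_n$, so
$$\mathbf w=\frac1{2\eta_n}\sum_{M=2}^n\gamma_M(\mathbf w_M^++\mathbf w_M^-)$$
is attainable. By (3) and the identity $\sum_{M\ge n}\frac1{M(M-1)}=\frac1{n-1}$,
$$\sum_{M=2}^n\sum_\pm\gamma_M\frac{A_M^\pm(c_s)A_M^\pm(c_t)}{M-1}\ge Q(s,t),$$
where
$$Q(s,t)=\sum_{M=2}^\infty\frac{(\bar s-\bar s^M)(\bar t-\bar t^M)+(s-s^M)(t-t^M)}{M(M-1)}.$$
Expanding $f$ in the $c_s$, we see that (2) follows from $Q(s,t)\ge\mathbb E[c_sc_t]$, which we now prove.

The identity $\sum_{M\ge2}\frac{x^M}{M(M-1)}=x+(1-x)\ln(1-x)$ gives, for $0<x<1$,
$$\sum_{M\ge2}\frac{(x-x^M)^2}{M(M-1)}=(1-x)\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]\ge(1-x)x^2 .$$
Hence $Q(s,s)\ge s\bar s^2+\bar ss^2=s\bar s$. Both $(\bar t-\bar t^M)/\bar t$ and $(t-t^M)/\bar t$ increase with $t$. For $s\le t$ we therefore have
$$Q(s,t)\ge\bar t\,Q(s,s)/\bar s\ge s\bar t .$$
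Since $Q$ is symmetric, this proves (b).

*Part (c).* Fix $t\le1/2$ and take $M=\lceil1/t\rceil$. Then $\bar t/t\le M-1\le1/t$, and Bernoulli's inequality gives $\bar t^{M-1}\le1/2$. The function $s\mapsto1-\bar s^{M-1}$ is concave and increasing, so (3) yields
$$A_M^+(c_s)\ge\frac{\bar s}2\min(1,s/t)\ge\frac{\mathbb E[c_sc_t]}{2t}\quad\text{for all }s.$$
It follows that $A_M^+(f)\ge F(t)/(2t)$, and Lemma 1 gives
$$\langle\mathbf w_M^+,c_s\rangle\ge\frac{sF(t)}{8t}\quad\text{for }s\le t. \tag{4}$$

Extended by $F(0)=F(1)=0$, the function $F$ is concave on its grid and has maximum $\mathbb E|f|/2$. Therefore
$$F(s)\ge\tfrac12\min(s,\bar s)\,\mathbb E|f|. \tag{5}$$
For $s\le1/2$, the ratio $F(s)/s$ thus lies between $\mathbb E|f|/2$ and $\max|f|$. Divide these values of $s$ into at most $\log_2(4\rho(\mathbf v_1))$ classes, within each of which the ratio varies by a factor of at most two. Applying (4) with $t$ the largest member of a class gives one attainable vector with $\langle\mathbf w_M^+,c_s\rangle\ge F(s)/16$ throughout that class.

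The reflection $g(k)\mapsto-g(n+1-k)$ exchanges $A_M^+$ with $A_M^-$ and $c_s$ with $c_{\bar s}$. The same argument therefore covers $s>1/2$ using the vectors $\mathbf w_M^-$. All the inner products $\langle\mathbf w_M^\pm,c_s\rangle$ are nonnegative. The average of the at most $2\log_2(4\rho(\mathbf v_1))$ selected vectors thus satisfies (2). ∎

## Appendix B: Proof of Theorem 2

We first obtain densities whose translates are nearly four-wise independent, and bound their correlations with an arbitrary set. We then construct the two DMCs and a linear functional that separates them.

### 1. Densities with nearly independent translates

Let $2\le H\le N$ be integers. Call a function $g$ on $\mathbb Z_N$ *admissible* if
$$0\le g\le H,\qquad\mathbb Eg=1,\qquad\mathbb E[g\mathbf 1_Y]\le2\sqrt{\mathbb P(Y)}\ \text{ for all }Y\subseteq\mathbb Z_N .$$
Admissibility is preserved by rearrangement. For $\tau\in\{1,\dots,H\}$ put
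$$g_\tau=\min(g,\tau)-\mathbb E\min(g,\tau),$$
so that $|g_\tau|\le H$ and $g_H=g-1$. Taking $Y=\{g>s\}$ shows that $\mathbb P(g>s)\le4/s^2$. Integrating this bound gives
$$\mathbb E(g-\tau)_+\le4/\tau,\qquad\mathbb Eg_\tau^2\le1+8\ln\tau,\qquad\mathbb Eg_\tau^4\le1+\mathbb E\min(g,\tau)^4\le9\tau^2. \tag{6}$$

Let $(\xi_a)_{a\in\mathbb Z_N}$ be independent and uniform on $\mathbb Z_N$. Call an admissible $g$ *mixing* if
$$|\hat g(k)|\le\frac{H\ln N}{\sqrt N}\quad\text{for }k\ne0, \tag{7}$$
and if, for all $\tau_1,\dots,\tau_4$ and all $a_1,\dots,a_4$, not necessarily distinct,
$$\Big|\mathbb E_z\prod_{l=1}^4g_{\tau_l}(z-a_l)-\mathbb E\prod_{l=1}^4g_{\tau_l}(\xi_{a_l})\Big|\le H^4N^{-1/3}. \tag{8}$$

**Lemma 2.** If $N$ exceeds an absolute constant, every admissible function has a mixing rearrangement.

*Proof:* Replace $g$ by $g\circ\pi$ for a uniformly random permutation $\pi$. We use the standard martingale inequality for permutations [13], [14]: if a transposition changes $\Phi(\pi)$ by at most $\Delta$, then
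$$\Pr(|\Phi-\mathbb E\Phi|\ge t)\le2\exp\big(-t^2/(2N\Delta^2)\big).$$

For the first average in (8), a transposition affects at most eight values of $z$, so we may take $\Delta=16H^4/N$. Sampling at most four points with or without replacement gives laws within total variation $6/N$. The mean of the first average is therefore within $12H^4/N$ of the second, which does not depend on $\pi$. Take $t=H^4N^{-1/3}/2$, and note that (8) has at most $N^8$ instances.

The real and imaginary parts of each coefficient in (7) have mean zero, with $\Delta=2H/N$. For these take $t=H\ln N/(2\sqrt N)$.

For large $N$, the total probability of failure is at most
$$2N^8e^{-N^{1/3}/2048}+4Ne^{-(\ln N)^2/32}<1 .\qquad∎$$

The next lemma is the main estimate. Bessel's inequality for orthogonal translates would bound its left side by $q\,\mathbb E(g-1)^2$, and the point is to remove the variance. The proof is a truncation argument of the kind used for Rosenthal-type inequalities [15], [16].

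**Lemma 3.** Let $g$ be mixing. Let $A\subseteq\mathbb Z_N$ have size $r\ge1$ with $r^2H^4N^{-1/3}\le1$, and let $\mathbb P(Y)=q>0$. Put $\beta_a=\mathbb E_z\big[\mathbf 1_Y(z)(g(z-a)-1)\big]$. Then
$$\sum_{a\in A}\beta_a^2\lesssim q\,(1+\sqrt q\,\ln r), \tag{9}$$
$$\sum_{a\in A}\beta_a^2\lesssim H^2q^{3/2}. \tag{10}$$

*Proof:* It suffices to bound $(\sum_at_a\beta_a)^2$ when $\sum_at_a^2=1$. Discard the indices with $t_a=0$. For any levels $\tau_a$, let $W(z)=\sum_at_ag_{\tau_a}(z-a)$.

Expand $W^4$ and apply (8). The total error is at most $(\sum_a|t_a|)^4H^4N^{-1/3}\le1$. The variables $g_{\tau_a}(\xi_a)$ are independent and centered, so
$$\mathbb EW^4\le3\Big(\sum_at_a^2\,\mathbb Eg_{\tau_a}^2\Big)^2+\sum_at_a^4\,\mathbb Eg_{\tau_a}^4+1. \tag{11}$$
Hölder's inequality gives
$$(\mathbb E[\mathbf 1_YW])^2\le q^{3/2}(\mathbb EW^4)^{1/2}. \tag{12}$$
If all $\tau_a=H$, then $\mathbb E[\mathbf 1_YW]=\sum_at_a\beta_a$ and $\mathbb EW^4\le5H^4$. This proves (10).

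For (9), choose
$$\tau_a=\min\Big(H,\Big\lceil\frac1{|t_a|\sqrt q}\Big\rceil\Big)\le\frac2{|t_a|\sqrt q}.$$
We have $g-1-g_\tau=(g-\tau)_+-\mathbb E(g-\tau)_+$. The quantity $\mathbb E(g-\tau_a)_+$ vanishes if $\tau_a=H$, and otherwise is at most $4|t_a|\sqrt q$ by (6). Hence
$$\Big|\sum_at_a\beta_a-\mathbb E[\mathbf 1_YW]\Big|\le\sum_a4t_a^2\sqrt q=4\sqrt q. \tag{13}$$
The distribution $(t_a^2)$ has entropy at most $\ln r$, so $\sum_at_a^2\ln\tau_a\le\frac12\ln(4r/q)$. Also $\sum_at_a^4\tau_a^2\le4/q$. By (6) and (11),
$$\mathbb EW^4\le3\big(1+4\ln(4r/q)\big)^2+\frac{36}q+1\lesssim\frac1q+(\ln r)^2 .$$
Combining this with (12) and (13) proves (9). ∎

### 2. The two channels

Put $H=\lfloor\rho_0^{1/516}\rfloor$ and $m=H^{84}$, so that $n\ge H^{516}$.

We may assume that $H$ exceeds any fixed absolute constant. Otherwise we enlarge $C$ until the range of $\lambda$ in the theorem is empty. We then take $\mathbf v_1=\mathbf v_2$, with $n\mathbf v_1-1$ equal to $+1$ and to $-1$ on $\lfloor n/2\rfloor$ points each, which gives $\rho\le3/2$.

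Let $\varphi_0(k)=\min(H,\sqrt{m/k})$ for $k=1,\dots,m$. Its mean lies in $[1,2]$. Any rearrangement $\varphi$ of $\varphi_0/\mathbb E\varphi_0$ on $\mathbb Z_m$ satisfies $\mathbb P(\varphi>s)\le s^{-2}$. If $D$ is uniform on $\mathbb Z_m$ and $B$ is any event, it follows that
$$\mathbb E[\varphi(D)\mathbf 1_B]\le\int_0^\infty\min(\Pr(B),s^{-2})\,ds=2\sqrt{\Pr(B)}. \tag{14}$$
So $\varphi$ is admissible, and by Lemma 2 we may choose it to be mixing. Moreover,
$$\mathbb E\varphi^2\ge\frac14\sum_{k=m/H^2}^m\frac1k\ge\frac{\ln H}2 .$$

We next transfer $\varphi$ to $\mathbb Z_n$, without assuming that $m$ divides $n$. Let $X,Y$ be independent and uniform on $[0,1)$, and define
$$D=\lfloor mY\rfloor-\lfloor mX\rfloor\in\mathbb Z_m,\qquad Z=\lfloor nY\rfloor-\lfloor nX\rfloor\in\mathbb Z_n,\qquad f(z)=\mathbb E[\varphi(D)\mid Z=z].$$

**Lemma 4.** The function $f$ is admissible, $\mathbb Ef^2\ge(\ln H)/10$, and $\operatorname{circ}(f/n)\subseteq\operatorname{circ}(\varphi/m)$.

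*Proof:* Both $D$ and $Z$ are uniform, so admissibility follows from (14).

If $D=k$, then $Z/n$ is within $1/m+1/n$ of $k/m$ modulo $1$. The function $\psi_k(z)=\Pr(D=k\mid Z=z)$ is thus supported on at most $2n/m+3\le5n/m$ points. Its mean is $1/m$, so Cauchy–Schwarz gives $\mathbb E\psi_k^2\ge1/(5m)$. The sum $f=\sum_k\varphi(k)\psi_k$ has nonnegative terms, and hence $\mathbb Ef^2\ge\mathbb E\varphi^2/5$.

For the inclusion, let the parties share a uniform $s\in\mathbb Z_n$. Given $x$, the encoder draws $X'$ uniformly from the subinterval of $[0,1)$ where $\lfloor nX'\rfloor=x+s$ in $\mathbb Z_n$, and sends $\lfloor mX'\rfloor$. On receiving $l$, the decoder draws $Y'$ uniformly from $[l/m,(l+1)/m)$ and outputs $\lfloor nY'\rfloor-s$.

For each $x$, the pair $(X',Y')$ has density $\varphi(D)$ on the unit square. The output minus $x$ therefore equals $z$ with probability $\mathbb E[\varphi(D)\mathbf 1\{Z=z\}]=f(z)/n$. ∎

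Let $h$ be a mixing rearrangement of $f$, and set
$$\mathbf v_1=f/n,\qquad\mathbf v_2=h/n .$$
For large $H$, the common variance satisfies
$$V=\mathbb E(f-1)^2=\mathbb E(h-1)^2\ge\frac{\ln H}{20}\ge1 .$$
Since $|f-1|\le H$, we have $\mathbb E|f-1|\ge1/H$. Hence $\rho(\mathbf v_1)\le H^2\le\rho_0$.

### 3. A separating functional

Let $g$ and $g'$ be nonnegative functions of mean one on $\mathbb Z_N$ and $\mathbb Z_{N'}$. For an $N'\times N'$ DMC $K$, put
$$\Psi_{g'}(K)=\mathbb E_x\sum_bK(x,b)\big(g'(b-x)-1\big).$$
Let $\Gamma(g,g')$ be the maximum of $\Psi_{g'}(K)$ over $K\subseteq\operatorname{circ}(g/N)$. It is attained by deterministic maps $e:\mathbb Z_{N'}\to\mathbb Z_N$ and $d:\mathbb Z_N\to\mathbb Z_{N'}$. Since $\mathbb E_x[g'(d(y)-x)-1]=0$ for every $y$,
$$\Gamma(g,g')=\max_{e,d}\ \mathbb E_{x,y}\big[\big(g(y-e(x))-1\big)\big(g'(d(y)-x)-1\big)\big]. \tag{15}$$
Negating $x$, $y$ and the values of $e,d$, and exchanging the roles of the two maps, shows that $\Gamma(g,g')=\Gamma(g',g)$.

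We have $\Psi_h(K_2^{[\lambda]})=\Psi_f(K_1^{[\lambda]})=\lambda V$. Either of the inclusions $K_2^{[\lambda]}\subseteq K_1$ and $K_1^{[\lambda]}\subseteq K_2$ therefore implies
$$\lambda V\le\Gamma(f,h)\le\Gamma(\varphi,h),$$
where the last step uses Lemma 4 and transitivity. As $\ln\rho_0\lesssim V$, the theorem follows from the next lemma.

**Lemma 5.** $\Gamma(\varphi,h)\lesssim1$.

*Proof:* Fix $e:\mathbb Z_n\to\mathbb Z_m$ and $d:\mathbb Z_m\to\mathbb Z_n$. List the distinct values $a_1,a_2,\dots$ of $e$ so that the densities $p_i$ of the sets $X_i=e^{-1}(a_i)$ are nonincreasing. Define $b_j$, $Y_j=d^{-1}(b_j)$ and $q_j$ in the same way. Each list has at most $m$ members, and
$$\sum_ip_i=\sum_jq_j=1,\qquad p_i\le1/i,\qquad q_j\le1/j .$$
The average in (15) equals $\sum_{i,j}F_{ij}G_{ij}$, where
$$F_{ij}=\mathbb E_y\big[\mathbf 1_{Y_j}(y)(\varphi(y-a_i)-1)\big],\qquad G_{ij}=\mathbb E_x\big[\mathbf 1_{X_i}(x)(h(b_j-x)-1)\big].$$

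Lemma 3 applies to $\varphi$ with up to $H^{12}$ shifts, because $H^{24}H^4m^{-1/3}=1$. It applies to $h$ with up to $m$ shifts, because $m^2H^4n^{-1/3}\le1$. For $G_{ij}$ we use it with the set $-X_i$ and the shifts $-b_j$.

*Terms with $i>H^{12}$.* Parseval's identity and (7) give $\sum_iF_{ij}^2\le H^2(\ln m)^2q_j$. By (10),
$$\sum_{i>H^{12}}\sum_jG_{ij}^2\lesssim H^2\sum_{i>H^{12}}p_i^{3/2}\le H^{-4}.$$
By Cauchy–Schwarz, these terms contribute $\lesssim(\ln m)/H\lesssim1$.

Now set $F_{ij}=G_{ij}=0$ for $i>H^{12}$ and for indices beyond the lists. By (9), for every $r\ge1$,
$$\sum_{i\le r}F_{ij}^2\lesssim q_j\Big(1+\frac{\ln r}{\sqrt j}\Big),\qquad\sum_{j\le r}G_{ij}^2\lesssim p_i\Big(1+\frac{\ln r}{\sqrt i}\Big). \tag{16}$$
Admissibility gives $|G_{ij}|\le2\sqrt{p_i}$. Since the $X_i$ are disjoint, we also have $\sum_i|G_{ij}|\le\mathbb E|h-1|\le2$. These bounds and their analogues for $F$ yield
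$$\sum_{i>r}G_{ij}^2\le\frac4{\sqrt r},\qquad\sum_{j>r}F_{ij}^2\le\frac4{\sqrt r}. \tag{17}$$

*Terms with $i\le j^6$ and $j\le i^6$.* By (16), the sum of $F_{ij}^2$ over these pairs is
$$\lesssim\sum_jq_j\Big(1+\frac{6\ln j}{\sqrt j}\Big)\lesssim1 .$$
The same holds for $G_{ij}^2$. By Cauchy–Schwarz, these terms contribute $\lesssim1$.

*Terms with $i>j^6$.* Fix $j$, and let $r=2^kj^6$ with $k\ge0$. By (16), (17) and Cauchy–Schwarz,
$$\sum_{r<i\le2r}|F_{ij}G_{ij}|\lesssim r^{-1/4}\sqrt{1+\ln(2r)}\lesssim r^{-1/5}.$$
The total is $\lesssim\sum_{j\ge1}j^{-6/5}\sum_{k\ge0}2^{-k/5}\lesssim1$.

*Terms with $j>i^6$.* The same argument applies, using the other halves of (16) and (17).

These cases cover all pairs. This proves the lemma, and with it Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Let $f(z)=\cos(2\pi z/n)$ and $\mathbf v_1=(1+f)/n$. Since $\mathbb E|f|\ge\mathbb Ef^2=1/2$, we have $\rho(\mathbf v_1)\le2$.

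The chirp $\zeta(z)=e^{i\pi z(z+n)/n}$ is well defined on $\mathbb Z_n$. Its autocorrelation vanishes at every nonzero shift, so $|\hat\zeta(k)|=n^{-1/2}$ for all $k$. The real and imaginary parts of $\zeta-\mathbb E\zeta$ have variances summing to $1-1/n$. Let $\sigma$ be a part with the larger variance. Then
$$\mathbb E\sigma=0,\qquad|\sigma|\le2,\qquad|\hat\sigma(k)|\le n^{-1/2},\qquad\sum_k|\hat\sigma(k)|^2\ge\tfrac13 ,$$
and consequently $\sum_k|\hat\sigma(k)|\ge\sqrt n/3$.

Put $\mathbf v_2=(1+\sigma/8)/n$. Its $tn$ largest entries sum to at most $t+\min(t,1-t)/4$. By (5), $\mathbf v_2\prec\mathbf v_1$, and so $\mathbf v_2^{[1/96]}\prec\mathbf v_1^{[\lambda]}$ for every $\lambda\in[1/96,1]$. Theorem 1(c) now gives (a).

For (b), let $\|\cdot\|_*$ denote the sum of the singular values. Diagonalizing the circulants gives
$$\|K_1-U\|_*=1,\qquad\|K_2-U\|_*=\tfrac18\sum_k|\hat\sigma(k)|\ge\frac{\sqrt n}{24}.$$
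If all $R_\alpha,T_\alpha$ are doubly stochastic, then $R_\alpha UT_\alpha=U$, and therefore
$$\lambda(K_2-U)=\sum_\alpha g_\alpha R_\alpha(K_1-U)T_\alpha .$$
Doubly stochastic matrices have spectral norm one. Taking norms gives $\lambda\sqrt n/24\le1$. ∎
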